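# A Note on What Emerges from Neuro-spike Communication: The Strong-Coupling Limit for Scalar Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that exchange only spikes of amplitude $\alpha$ are known to follow a contractive blended dynamics up to an error of order $\alpha$. In this note, we find the dynamics that they follow when $\alpha$ is fixed and the gain $k$ grows. We treat scalar agents with positive states on a strongly connected balanced digraph, in the regime of self-sustained firing, which we characterize exactly. For $N$ agents, the limit is an explicit system of $N$ equations for one firing rate and $N-1$ relative phases. It predicts time averages with error $O(1/k)$ on finite horizons. The phases are visible in the collective value, which never settles for heterogeneous affine agents that keep firing. Moreover, on a suitable graph and for small $\alpha$, nearly identical contractive agents realize any prescribed inward-pointing vector field on an invariant ball, up to a time scaling and a small $C^1$ error. Chaos can therefore emerge although the blended dynamics is scalar and contractive. A distributed median solver illustrates the results.

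## 1 Introduction

Strong coupling usually reduces a network to a single agent. Suppose that $N$ agents $\dot x_i=f_i(t,x_i)+u_i$ are diffusively coupled with gain $k$. Then, as $k\to\infty$, they follow the *blended dynamics*

$$\dot s_b=\bar f(t,s_b):=\frac1N\sum_{i=1}^N f_i(t,s_b),\tag{1}$$

and the graph leaves no trace in the limit [2,3,4]. Communication delays of order $1/k$ rescale the vector field in (1) but do not change its dimension [5].

Jang, Song, Lee and Shim [1] replaced the diffusive links by the neuromorphic amplifiers of [6]. These emit spikes of amplitude $\alpha$ at a threshold $\Delta=\alpha/k$. For globally Lipschitz agents with contractive (1), they proved an ultimate bound of the form $|x_i-s_b|\le\beta_1\alpha+O(1/k)$. The first term does not vanish with the gain, so the bound does not identify the limit. This leads to the question of this note: *when the threshold tends to zero at a fixed spike amplitude, which dynamics emerges, and is it still that of a single agent?*

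We answer the question for scalar agents with positive states, for as long as firing is self-sustained. We first construct a coordinate $c\in\mathbb R^N$ that is unchanged by spikes and whose velocity does not contain $k$. With diffusive coupling, only the mean of such a coordinate affects the states. With spikes, its whole class modulo the lattice $\mathcal L\mathbb Z^N$ does, where $\mathcal L$ is the Laplacian. The values of $c$ that sustain firing correspond bijectively to phase-locked firing patterns (Proposition 2). Averaging over these patterns gives the limit (Theorem 4), which lives on the cylinder $(0,\infty)\times\mathbb T^{N-1}$.

We then compare this limit with (1). For smooth agents with contractive (1), the collective value is ultimately within $O(\alpha^2)$ of $s_b$, provided it stays away from zero (Proposition 5). Qualitatively, however, the two can be very different. Heterogeneous affine agents keep oscillating slowly, however large the gain (Proposition 6). Agents arbitrarily $C^1$-close to $\dot x=1-x$ can approximately realize any inward-pointing vector field on a ball, on a suitable graph and for small $\alpha$ (Theorem 8). Under diffusive coupling, the same agents converge to a unique equilibrium for every gain.

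Several ingredients come from elsewhere. The fast subsystem is a version of Haken's lighthouse model. Its phase-locking equations and linear stability are studied in [7,8], and [8] uses averaging to interpret slowly adapting delays. Local stability criteria for locked spiking networks go back to [9] and earlier. Here we need a global description of the locked states and an error estimate. For the estimate we use the no-passing idea from the theory of sliding charge-density waves [10].

Counting modulo the Laplacian lattice is standard in chip-firing and abelian avalanche models [11,12], which have been linked to non-leaky neurons in [13]. Our equation (4) is the quantized-behavior model of [14] with an added drift, and the spike ripple acts on $f_i$ like a dither [15]. Realizing vector fields on slow manifolds through sums of ridge functions is the method of [16]. Chaos in diffusive networks of stable multidimensional units is constructed in [17]. Our agents are scalar, and the ridge functions are produced by the spike timing.

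Section 2 recalls the model, and Section 3 derives the limit and its consequences. Section 4 applies the results to the median solver that [1] studied numerically. Section 5 lists what remains open.

**Notation:** Vector inequalities, the floor $\lfloor\cdot\rfloor$ and the fractional part $\{\cdot\}$ are componentwise. The all-ones vector is $\mathbf 1$, and $\mathbf 1^\perp$ is its orthogonal complement. A bar over a vector denotes the mean of its entries, and $\mathbb T=\mathbb R/\mathbb Z$. The letter $C$ denotes positive constants that do not depend on $k$ and may change between occurrences.

## 2 Preliminaries

### 2.1 Communication topology

Agent $i$ receives spikes from the agents in a set $\mathcal N_i$. Let $d_i=|\mathcal N_i|$, $d=[d_1;\dots;d_N]$ and $\mathcal D=\operatorname{diag}(d)$. The $(i,p)$ entry of the adjacency matrix $\mathcal A$ is $1$ if $p\in\mathcal N_i$ and $0$ otherwise. The Laplacian is $\mathcal L=\mathcal D-\mathcal A$.

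**Assumption 1.** The graph has $N\ge2$ nodes and no self-loops. It is strongly connected, and $\mathbf 1^\top\mathcal L=0$.

We use a standard consequence of the Perron–Frobenius theorem. For any positive weights on the edges, the weighted Laplacian has kernel $\mathbb R\mathbf 1$ and a strictly positive left null vector.

### 2.2 Spike-coupled network

In the network of [1], a scalar agent has a state $x_i$ and two membrane potentials $\xi_{\pm,i}\in[0,\Delta]$, where $\Delta=\alpha/k$. Between spikes,

$$\dot x_i=f_i(t,x_i)-kd_ix_i,\qquad \dot\xi_{\pm,i}=\max(0,\pm x_i)\tag{2}$$

almost everywhere. When $\xi_{\pm,p}$ reaches $\Delta$, it is reset to zero, and $x_i$ jumps by $\pm\alpha$ for every $i$ with $p\in\mathcal N_i$.

Throughout, $x(0)>0$ and $\xi_\pm(0)\in[0,\Delta)^N$. The case of negative states is symmetric. While $x>0$, only positive neurons fire and simultaneous firings commute. We therefore regard a solution as a right-continuous function of $t$.

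Call $g(t,x)$ *admissible* if it is the sum of two terms. One is bounded and Lipschitz on $[0,\infty)\times K$ for every compact $K\subset\mathbb R$. The other is a step function of $x$ with finitely many steps.

**Assumption 2.** Every $f_i$ is admissible.

No stability of (1) is assumed, and sign functions are allowed.

## 3 Emergent dynamics at a fixed spike amplitude

### 3.1 Slow coordinate

Let $n_i(t)$ count the spikes emitted by agent $i$ up to time $t$, and define

$$\theta:=\frac{\xi_+}{\Delta}+n,\qquad c:=\frac x\alpha+\mathcal D\frac{\xi_+}{\Delta}+\mathcal Ln.\tag{3}$$

**Lemma 1.** *While $x>0$, the functions $\theta$ and $c$ are continuous and satisfy*

$$\dot c_i=\frac1\alpha f_i(t,x_i),\qquad \frac1k\dot\theta=\frac x\alpha=c-\mathcal D\theta+\mathcal A\lfloor\theta\rfloor.\tag{4}$$

**Proof.** A spike of agent $p$ leaves $\theta$ unchanged. It changes the three terms of $c$ by the $p$-th columns of $\mathcal A$, $-\mathcal D$ and $\mathcal L$, which sum to zero. Along flows, the terms $-k\mathcal Dx/\alpha$ and $\mathcal Dx/\Delta$ in $\dot c$ cancel. Finally, $\dot\theta=x/\Delta$ and $n=\lfloor\theta\rfloor$, so (3) gives the last identity. ∎

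The jump-invariant coordinate of [1] has a velocity containing $k\mathcal Lx$. In contrast, all $N$ components of $c$ are slow. Deleting the floor from (4) gives the diffusive network. There, a real translation of $\theta$ removes every component of $c$ except its mean. With the floor, only integer translations are available, and $c$ matters modulo $\mathcal L\mathbb Z^N$.

### 3.2 Phase-locked firing patterns

We now freeze $c$ and look for solutions of (4) in which each neuron fires once per period. For $\lambda>0$, put

$$E(v,\lambda):=\frac{e^{-\lambda\{v\}}}{1-e^{-\lambda}},\qquad h(v,\lambda):=E(v,\lambda)-\lfloor v\rfloor .$$

As a function of $v$, $E$ has period $1$, mean $1/\lambda$, and unit upward jumps at the integers. Hence $h$ is continuous. Given a rate $\omega>0$ and phases $\phi\in\mathbf 1^\perp$, define

$$P_i(u):=\sum_{p\in\mathcal N_i}E\Big(u+\phi_p,\frac{d_i}\omega\Big),\qquad \Theta_i(u):=\frac1\omega\int_{-\phi_i}^uP_i(v)\,dv,$$

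$$\Psi_i(\omega,\phi):=\sum_{p\in\mathcal N_i}h\Big(\phi_p-\phi_i,\frac{d_i}{\omega}\Big).\tag{5}$$

Each $P_i$ is positive and has mean $\omega$. Thus $\Theta_i(u+1)=\Theta_i(u)+1$ and $\lfloor\Theta_i(u)\rfloor=\lfloor u+\phi_i\rfloor$. The function $P_i+d_i\Theta_i-\sum_{p\in\mathcal N_i}\lfloor\Theta_p\rfloor$ is continuous and has zero derivative between spikes. Evaluating it at $u=-\phi_i$ gives

$$\omega\Theta'=P=\Psi-\mathcal D\Theta+\mathcal A\lfloor\Theta\rfloor.\tag{6}$$

So $\theta=\Theta(k\omega t)$ and $x=\alpha P(k\omega t)$ solve the second equation of (4) with $c=\Psi(\omega,\phi)$.

Equation (6) also reads $\Psi=P+\mathcal D\{\Theta\}+\mathcal L\lfloor\Theta\rfloor$. Since $\int_0^1\lfloor u+\phi_i\rfloor\,du=\phi_i$, averaging over $u$ yields

$$0\le\Psi(\omega,\phi)-\omega\mathbf 1-\mathcal L\phi\le d.\tag{7}$$

Define the *active set*

$$\Omega:=\{c\in\mathbb R^N:\ \text{no } n\in\mathbb Z^N\text{ satisfies } c-\mathcal Ln\le d\}.$$

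It contains the half-space $\bar c>\bar d$. In particular, $c(0)\in\Omega$ whenever $\bar x(0)>\alpha\bar d$.

**Proposition 2.** *Under Assumption 1, $\Omega$ is open and $\Psi$ is a bijection from $(0,\infty)\times\mathbf 1^\perp$ onto $\Omega$. It is bi-Lipschitz on $I\times\mathbf 1^\perp$ for each compact interval $I\subset(0,\infty)$. For a frozen $c\notin\Omega$, every solution $\theta$ of the second equation of (4) is bounded above, so firing stops.*

**Proof.** Write $E=\sum_{j\ge0}e^{-\lambda(\{v\}+j)}$. For $\lambda$ in a compact subset of $(0,\infty)$, both partial derivatives of $h$ are negative, bounded, and bounded away from zero, uniformly in $v\notin\mathbb Z$. Therefore, for $\omega,\omega'\in I$,

$$\Psi(\omega',\phi')-\Psi(\omega,\phi)=(\omega'-\omega)\beta+\mathcal L'(\phi'-\phi),\tag{8}$$

where $\mathcal L'$ is a weighted Laplacian. Its weights and the entries of $\beta$ lie in a fixed compact subset of $(0,\infty)$. Multiplying by the positive left null vector of $\mathcal L'$ shows that $(a,b)\mapsto a\beta+\mathcal L'b$ is injective on $\mathbb R\times\mathbf 1^\perp$. By compactness, its inverse is uniformly bounded. This proves injectivity and the bi-Lipschitz property. By invariance of domain, the image of $\Psi$ is open.

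Suppose next that $c\le d+\mathcal Ln$. Adding an integer multiple of $\mathbf 1$ to $n$, we may assume that $y:=n+\mathbf 1-\theta$ is initially positive. While $y>0$, we have $\lfloor\theta\rfloor\le n$, and hence

$$\dot y/k\ge d+\mathcal Ln-c-\mathcal Dy\ge-\mathcal Dy .$$

Thus $y$ stays positive, which is the last assertion. Since $\Theta$ is unbounded above, the image of $\Psi$ lies in $\Omega$.

The complement of $\Omega$ is closed. Indeed, if $c^j\le d+\mathcal Ln^j$ and $c^j$ converges, the integer vectors $\mathcal Ln^j$ are bounded below and have zero sum, so they take finitely many values. Also, $\Omega$ is connected, because the ray $c+t\mathbf 1$, $t\ge0$, joins any of its points to the half-space $\bar c>\bar d$ within $\Omega$.

It remains to show that the image is closed in $\Omega$. Let $c^j=\Psi(\omega_j,\phi^j)\to c\in\Omega$. By (7), a subsequence of $(\omega_j,\phi^j)$ converges to some $(\omega,\phi)$. Since $\mathbf 1^\top P$ has mean $N\omega_j$, we have $P(u)\le N\omega_j\mathbf 1$ for some $u$. Then (6) gives $c^j-N\omega_j\mathbf 1\notin\Omega$. As $\Omega$ is open, this excludes $\omega=0$, and therefore $c=\Psi(\omega,\phi)$. ∎

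From now on, $\omega$, $\phi$, $P$ and $\Theta$ are functions of $c\in\Omega$. We write $\Omega_I:=\{c\in\Omega:\omega(c)\in I\}$, which is closed for compact $I$. Shifting the phases by $n-\bar n\mathbf 1$, with $n\in\mathbb Z^N$, adds $\mathcal Ln$ to $c$ and only translates $P$ in $u$. Consequently $\Omega/\mathcal L\mathbb Z^N\cong(0,\infty)\times\mathbb T^{N-1}$.

### 3.3 Convergence to the emergent dynamics

For admissible $g$, let $\langle g\rangle_i(t,c):=\int_0^1g(t,\alpha P_i(u;c))\,du$. We define the *emergent dynamics* and its *collective value* $s$ by

$$\dot{\hat c}_i=F_i(t,\hat c):=\frac1\alpha\langle f_i\rangle_i(t,\hat c),\qquad s:=\alpha\,\omega(\hat c).\tag{9}$$

The field $F$ is $\mathcal L\mathbb Z^N$-periodic, and $s$ is the common mean of the waveforms $\alpha P_i$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Fix $\alpha>0$, a compact interval $I\subset(0,\infty)$, an admissible $g$, and initial values $x(0)>0$, $\theta(0)\in[0,1)^N$ with $c(0)\in\Omega_I$. Then $\langle g\rangle_i$ is bounded and Lipschitz on $[0,\infty)\times\Omega_I$. For all large $k$, until $c$ leaves $\Omega_I$, the solution of the network exists, is unique, and satisfies $1/C\le x_i\le C$ and*

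$$\Big|\int_{t_1}^{t_2}\big[g(t,x_i(t))-\langle g\rangle_i(t,c(t))\big]dt\Big|\le\frac{C(1+t_2-t_1)}k .\tag{10}$$

*The constant $C$ does not depend on $t_1\le t_2$.*

**Proof.** We use the fast time $\sigma=kt$ and work on the interval where $c\in\Omega_I$ and $x>0$. There $\bar x/\alpha\le\bar c\le\max I+\bar d$, by (3) and (7). Hence $x$ is bounded and $\|dc/d\sigma\|\le C/k$.

On $\Omega_I$ we have $1/C\le\Theta_i'\le C$. By (6), $d_i\Theta_i(u)=c_i-\sum_{p\in\mathcal N_i}h(u+\phi_p,d_i/\omega)$. So $\Theta_i$ and $\Theta_i^{-1}$ are uniformly Lipschitz in $c$. We measure the distance from phase locking by

$$W:=b-a,\qquad a:=\min_i\Theta_i^{-1}(\theta_i;c),\qquad b:=\max_i\Theta_i^{-1}(\theta_i;c).$$

*Step 1: comparison.* Take a window of fixed length $S$ and relabel it $[0,S]$. Freeze $\omega,\Theta,a,b$ at their values at $\sigma=0$. Choose $\epsilon=C_S/k$ so that $\epsilon\Theta_i'\ge|c_i(\sigma)-c_i(0)|$ on the window. For large $k$, we have $\epsilon\le\omega/2$.

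Put $\vartheta(\sigma)=\Theta(a+(\omega-\epsilon)\sigma)$ and $y=\theta-\vartheta$. By (4) and (6),

$$y_i'\ge-d_iy_i+\sum_{p\in\mathcal N_i}\big(\lfloor\vartheta_p+y_p\rfloor-\lfloor\vartheta_p\rfloor\big)\tag{11}$$

almost everywhere. If $a$ is replaced by a smaller number, then $y(0)>0$, and (11) keeps $y$ positive. Letting that number increase to $a$ gives $y\ge0$. The same argument applies from above, so

$$\Theta(a+(\omega-\epsilon)\sigma)\le\theta(\sigma)\le\Theta(b+(\omega+\epsilon)\sigma),\qquad 0\le\sigma\le S.\tag{12}$$

*Step 2: contraction.* Take $S=2N/\min I$, so that the window contains $N$ periods of $\vartheta$. Some index $p$ has $y_p(0)\ge W(0)/C$. Since $y_p'\ge-d_py_p$, such a bound holds on the whole window.

Suppose that $y_p\ge\eta$ during one period of $\vartheta$. In this period $\vartheta_p$ increases by one, at a speed of at most $C$. Because $\int_0^1(\lfloor v+\eta\rfloor-\lfloor v\rfloor)\,dv=\eta$, the $p$-th summand in (11) has integral at least $\eta/C$. Hence every $i$ with $p\in\mathcal N_i$ satisfies $y_i\ge\eta/C$ from the end of that period until $S$.

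By strong connectivity, $N-1$ repetitions give $y_i(S)\ge W(0)/C$ for all $i$. Thus $\theta(S)\ge\Theta(a+(\omega-\epsilon)S+\gamma W(0))$ for a fixed $\gamma\in(0,1)$. Updating the frozen value of $c$ changes $W$ by at most $C/k$. With (12), this gives

$$W(S)\le(1-\gamma)W(0)+C/k,$$

and $W\le W(0)+C/k$ inside the window. Iterating from the initial time, we obtain

$$W(\sigma)\le C\big(e^{-\sigma/C}+1/k\big).\tag{13}$$

*Step 3: positivity.* Let $W_{\max}$ be a bound for $W$ that does not depend on $k$. Apply (12) with $S_1=2(W_{\max}+1)/\min I$. It gives $\theta(S_1)\ge\Theta(b+1)\ge\theta(0)+\mathbf 1$, so every neuron fires in every window of length $S_1$.

Just after agent $i$ receives a spike, $x_i\ge\alpha$. Between spikes, $x_i'\ge-d_ix_i-C/k$. Therefore

$$x_i\ge\min(\alpha,x_i(0))\,e^{-d_iS_1}-C/k,$$

which is bounded away from zero for large $k$. Then $\dot x_i$ is negative and bounded away from zero between spikes, so the steps of $f_i$ are crossed transversally. Spikes cannot accumulate because $x$ is bounded. The solution thus continues uniquely, with $x>0$, until $c$ leaves $\Omega_I$.

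*Step 4: averaging.* Over one period, $P_i$ consists of at most $d_i+1$ pieces of slope at most $-1/C$. It is therefore within $\delta$ of any given level only on a set of measure at most $C\delta$. Let $X$ take values in a fixed bounded set and satisfy $|X-P_i|\le\delta$ outside a set of measure $\delta$. Treating the two terms of $g$ separately gives

$$\int_0^1|g(t,\alpha X(u))-g(t,\alpha P_i(u))|\,du\le C\delta.\tag{14}$$

By (6), this applies to $X=P_i(\cdot\,;c')$ with $\delta=C\|c-c'\|$. Hence $\langle g\rangle_i$ is Lipschitz. It is bounded because $P_i$ is.

Now consider one period $[0,1/\omega]$ of a frozen pattern, and put $\delta=W(0)+1/k$. By (12), $\|\theta(\sigma)-\Theta(a+\omega\sigma)\|\le C\delta$. The floors of these two vectors agree outside a set of measure $C\delta$. Outside that set, (4) and (6) give $\|x/\alpha-P(a+\omega\sigma)\|\le C\delta$.

During the period, $t$ and $c$ change by $O(1/k)$. By (14), the $\sigma$-integral of $g(t,x_i)-\langle g\rangle_i(t,c)$ over the period is at most $C\delta$ in absolute value.

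Divide $[kt_1,kt_2]$ into at most $Ck(t_2-t_1)$ consecutive periods and a remainder of bounded length. By (13), the errors sum to at most $C(1+t_2-t_1)$. Dividing by $k$ proves (10). ∎

**Theorem 4.** *Let Assumptions 1 and 2 hold. Fix $\alpha>0$, $x(0)>0$ and $\theta(0)=\xi_+(0)/\Delta\in[0,1)^N$. Suppose that the solution of (9) with $\hat c(0)=x(0)/\alpha+\mathcal D\theta(0)$ lies in $\Omega$ on $[0,T]$. Then, for every admissible $g$, there are $k^\star$ and $C$ such that, for $k>k^\star$, $t\in[0,T]$ and all $i$,*

$$\|c(t)-\hat c(t)\|\le\frac Ck,\qquad \Big|\int_0^t\big[g(\tau,x_i)-\langle g\rangle_i(\tau,\hat c)\big]d\tau\Big|\le\frac Ck .$$

*In particular, $\big|\int_0^t(x_i-s)\,d\tau\big|\le C/k$.*

**Proof.** Choose $I$ with $\omega(\hat c([0,T]))$ in its interior. Until $c$ leaves $\Omega_I$, Lemma 3 applied to $f_1,\dots,f_N$ gives

$$\|c(t)-\hat c(t)\|\le \frac Ck+C\int_0^t\|c-\hat c\|\,d\tau .$$

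Grönwall's inequality yields the first bound. For large $k$, this bound keeps $c$ in the interior of $\Omega_I$ up to time $T$. The second bound follows from (10) and the Lipschitz property of $\langle g\rangle_i$. The last one is the case $g(t,x)=x$. ∎

After an integration by parts, the last bound shows that a fixed first-order low-pass filter gives the same output for $x_i$ and for $s$, up to $O(1/k)$.

### 3.4 Comparison with the blended dynamics

Define the remainder $r$ by $E(v,\lambda)=1/\lambda+\tfrac12-\{v\}+r(v,\lambda)$. Then (5) becomes

$$\Psi_i=\omega+\frac{d_i}2+(\mathcal L\phi)_i+\sum_{p\in\mathcal N_i}r\Big(\phi_p-\phi_i,\frac{d_i}\omega\Big).\tag{15}$$

The next result shows that, for smooth agents away from zero, the error of order $\alpha$ is only ripple.

**Proposition 5.** *Let Assumptions 1 and 2 hold, with $|\partial_xf_i|\le L_1$, $|\partial_x^2f_i|\le L_2$ and $\partial_x\bar f\le-\lambda_c<0$. If a solution of (9) satisfies $s(t)\ge s_{\min}>0$ for all $t\ge0$, then every solution of (1) satisfies*

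$$\limsup_{t\to\infty}|s-s_b|\le\frac{\alpha^2\|d\|^2}{12N}\Big(\frac{1+L_1/\lambda_c}{s_{\min}}+\frac{L_2}{2\lambda_c}\Big).$$

**Proof.** For $j\ne0$, the Fourier coefficients of $E$ and of $\frac12-\{v\}$ are $1/(\lambda+2\pi\mathrm ij)$ and $1/(2\pi\mathrm ij)$. Since $\sum_{j\neq0}(2\pi j)^{-2}=1/12$, we get $|r|\le\lambda/12$. Parseval's identity shows that $E$ has variance at most $1/12$, so $P_i$ has variance at most $d_i^2/12$.

Let $q=\frac\alpha N\mathbf 1^\top(\hat c-d/2)$ and $K=\alpha^2\|d\|^2/(12N)$. By (15),

$$|q-s|\le K/s.\tag{16}$$

Taylor's formula in (9) gives $|\dot q-\bar f(t,s)|\le KL_2/2$. Hence $|\dot q-\bar f(t,q)|\le K(L_1/s_{\min}+L_2/2)$. By contraction, $\limsup|q-s_b|$ is at most this quantity divided by $\lambda_c$. Adding (16) completes the proof. ∎

Although $s$ is close to $s_b$, it need not obey any scalar autonomous equation. Bounded solutions of such an equation converge, whereas $s$ may not.

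**Proposition 6.** *Let Assumptions 1 and 2 hold. Suppose that every $f_i$ is time-invariant and that, for each $i$, either $f_i$ is affine or $d_i=1$. Then $F$ depends only on $\omega$. Suppose further that $F(\omega)\neq0$ on a compact interval $I\subset(0,\infty)$. Then there is $\delta>0$ such that $\max s-\min s\ge\delta$ on every unit time interval that a solution of (9) spends in $\Omega_I$.*

*In the setting of Lemma 3, the same holds for $\alpha\omega(c(t))$ along the network, for all large $k$ and with $\delta$ independent of $k$.*

**Proof.** The mean of $P_i$ is $\omega$. If $d_i=1$, the phases only translate $P_i$. This proves the first claim.

If an oscillation bound failed, there would be a sequence of unit time intervals on which the oscillation tends to zero. For the network, we could take $k\to\infty$ along it. Since $\Omega_I/\mathcal L\mathbb Z^N$ is compact, we can pass to a limit, using (10) for the network. The limit is a segment $c^0+tF(\omega)$, $t\in[0,1]$, on which the rate is constantly $\omega$. We show that no such segment exists.

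Along the segment, $\phi$ is continuous. It therefore meets only finitely many of the closed convex cells

$$\{\phi:\ n_{ip}\le\phi_p-\phi_i\le n_{ip}+1\ \text{ for all } i \text{ and } p\in\mathcal N_i\},\qquad n_{ip}\in\mathbb Z .$$

One cell contains the phases of a nondegenerate subsegment. Let $\phi^0\ne\phi^1$ be the phases of its endpoints, and let $\phi^*$ be the phases of its midpoint. The function $h(\cdot,\lambda)$ is strictly convex between consecutive integers, and $\phi^0-\phi^1$ is nonconstant along some edge. Hence the vector

$$\Psi(\omega,\phi^*)-\Psi\Big(\omega,\frac{\phi^0+\phi^1}2\Big)=\frac{\Psi(\omega,\phi^0)+\Psi(\omega,\phi^1)}2-\Psi\Big(\omega,\frac{\phi^0+\phi^1}2\Big)$$

is nonnegative and nonzero. By (8), it is orthogonal to a strictly positive vector, which is a contradiction. ∎

For instance, take $f_i=b_i-x_i$ on any graph satisfying Assumption 1, with the $b_i$ not all equal and $\bar b>\alpha\bar d$. By (7), the mean $z$ of $\hat c$ satisfies $\bar b/\alpha-z\le\dot z\le\bar b/\alpha+\bar d-z$. If $z(0)>\bar d$, then $\omega\in[z-\bar d,z]$ stays in a compact subset of $(0,\infty)$. The collective value then oscillates forever, while $s_b\to\bar b$ exponentially.

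### 3.5 Realization of arbitrary dynamics

A nonlinear agent with several neighbors senses their relative phases through the shape of $P_i$. We now show that this makes the emergent dynamics essentially arbitrary.

For $m\ge2$ and $R\ge1$, define an undirected graph $\mathcal G_{m,R}$ with three kinds of nodes:

- The *hubs* are the nodes $1,\dots,m$.
- There is one *sensor* for each $\nu\in\mathbb Z_{\ge0}^m$ with $\mathbf 1^\top\nu=R$. It is adjacent to every hub.
- For each sensor $\nu$ and hub $l$, there are $\nu_l$ *relays*, each adjacent only to $\nu$ and $l$.

For $z\in\mathbb R^m$, let $Jz:=[z;0]-\frac{\mathbf 1^\top z}N\mathbf 1\in\mathbb R^N$, and let $\varphi(z)\in\mathbf 1^\perp$ solve $\mathcal L\varphi=Jz$. For a hub $j$ and $p\in\mathcal N_j$, define the linear form

$$\ell_{jp}(z):=\sum_{q\in\mathcal N_j}\big(\varphi_p(z)-\varphi_q(z)\big).$$

**Lemma 7.** *For each hub $j$, every polynomial on $\mathbb R^m$ of degree at most $R$ can be written as $\sum_\nu Q_\nu(\ell_{j\nu}(z))$, where $\nu$ ranges over the sensors and the $Q_\nu$ are univariate polynomials.*

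**Proof.** Put $\zeta=\mathbf 1^\top z/N$. At a relay between $\nu$ and $l$, the equation $\mathcal L\varphi=Jz$ gives the value $(\varphi_\nu+\varphi_l-\zeta)/2$. Substituting this into the equation at $\nu$ gives

$$(2m+R)\varphi_\nu=\sum_{l=1}^m(2+\nu_l)\varphi_l-(2+R)\zeta.\tag{17}$$

Since $\mathbf 1^\top\nu=R$, it follows that $\ell_{j\nu}(z)=\nu^\top M_jz$ for some $m\times m$ matrix $M_j$.

Suppose that $M_jz=0$. Then every sensor value equals the mean of $\varphi$ over $\mathcal N_j$. Subtract a constant from $\varphi$ so that this mean is zero. Comparing (17) for the sensors with a single nonzero entry shows that the hubs have a common value $H$, with $(2m+R)H=(2+R)\zeta$.

All relays then have the value $(H-\zeta)/2$. Hub $j$ is adjacent to a relay, so the zero mean forces $H=\zeta$. As $m\ge2$, we get $H=\zeta=0$. Thus $Jz=0$ and $z=0$, so $M_j$ is invertible.

It remains to recall why the powers of the forms $\nu^\top z$ span the polynomials of degree at most $R$ (see [18]). The form $\prod_l\prod_{0\le a<\nu_l}(Rz_l-a\mathbf 1^\top z)$ vanishes at every sensor index except $\nu$. By counting dimensions, no nonzero form $Q$ of degree $R$ vanishes at all sensor indices. Since $Q(\partial)(\nu^\top z)^R=R!\,Q(\nu)$, the powers $(\nu^\top z)^R$ span the forms of degree $R$. Differentiation gives the lower degrees. ∎

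**Theorem 8.** *Let $m\ge2$ and $\varepsilon\in(0,1)$. Let $V$ be a $C^1$ vector field near the closed unit ball $\mathbb B\subset\mathbb R^m$, pointing strictly inward on $\partial\mathbb B$. There are a connected undirected graph and constants $\mu,\kappa,\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0)$, there are smooth time-invariant agents with*

$$|f_i(x)-(1-x)|+|f_i'(x)+1|\le\varepsilon\quad\text{for all }x\in\mathbb R,\tag{18}$$

*and an embedded ball $\mathcal M\subset\Omega$, parametrized by $y\in\mathbb B$, such that:*

*(i) $\mathcal M$ is forward invariant under (9), and on it $\dot y=\mu\widetilde V(y)$ with $\|\widetilde V-V\|_{C^1(\mathbb B)}\le\varepsilon$.*

*(ii) On $\mathcal M$, the collective value satisfies $\big|\frac{s-1}{\kappa\alpha}-\mathbf 1^\top V(y)\big|\le\varepsilon$.*

*(iii) Start the network at $x(0)\in\alpha\mathcal M$ with $\xi_\pm(0)=0$, and fix $T>0$. For all large $k$ and every $t\ge0$, the restriction of $c$ to $[t,t+T]$ is within $C/k$ of a trajectory of (9) in $\mathcal M$, where $C$ does not depend on $t$.*

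**Proof.** By $C^1$ approximation, we may assume that $V$ is a polynomial field of degree at most $R$. We use the graph $\mathcal G_{m,R}$.

*Step 1: choice of the agents.* Fix $\phi^0\in\mathbf 1^\perp$ whose entries have pairwise irrational differences. For a hub $j$ and phases $\phi$ near $\phi^0$, consider the sawtooth

$$Y_j(u)=\sum_{q\in\mathcal N_j}\big(\tfrac12-\{u+\phi_q\}\big).$$

It has slope $-d_j$. At $u=-\phi_p$, for $p\in\mathcal N_j$, it jumps from $Y_{jp}-1$ to $Y_{jp}:=Y_j(-\phi_p)$. For smooth $\Gamma$, the total change of $\Gamma(Y_j)$ over a period is zero, so

$$\int_0^1\Gamma'(Y_j(u))\,du=\frac1{d_j}\sum_{p\in\mathcal N_j}\big[\Gamma(Y_{jp})-\Gamma(Y_{jp}-1)\big].\tag{19}$$

Let $Y^0_{jp}$ be the values at $\phi^0$. Modulo $1$, the difference $Y^0_{jp}-Y^0_{jp'}$ equals $d_j(\phi^0_p-\phi^0_{p'})$, which is irrational for $p\ne p'$. Hence the $2d_j$ numbers $Y^0_{jp}$ and $Y^0_{jp}-1$ are distinct. Surround them by disjoint closed intervals of a common radius $\epsilon_0$.

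Choose $r_0>0$ so that, for $\|z\|\le2r_0$, no two entries of $\phi^0+\varphi(z)$ differ by an integer and all $|\ell_{jp}(z)|<\epsilon_0$. For these phases, $Y_{jp}=Y^0_{jp}+\ell_{jp}(z)$.

By Lemma 7, we can write $r_0V_j(z/r_0)=\sum_\nu Q_{j\nu}(\ell_{j\nu}(z))$. Choose a smooth, compactly supported $\Gamma_j$ with $\Gamma_j(Y^0_{j\nu}+v)=d_jQ_{j\nu}(v)$ for $|v|\le\epsilon_0$ and all sensors $\nu$. Let it vanish on the remaining intervals. By (19),

$$\int_0^1\Gamma_j'(Y_j(u))\,du=r_0V_j(z/r_0)\quad\text{when }\phi=\phi^0+\varphi(z).\tag{20}$$

For the hubs, set

$$f_j(x)=1-x+\mu\alpha\,\Gamma_j'\Big(\frac{x-1}\alpha\Big).$$

For all other agents, set $f_i(x)=1-x$. Then (18) holds for $\alpha\le1$ and small $\mu$.

*Step 2: reduction.* Put $\tilde\omega=\omega-1/\alpha$ and $G_j=\int_0^1\Gamma_j'(P_j(u)-1/\alpha)\,du$. Then $F=-\tilde\omega\mathbf 1+\mu[G;0]$. This field is tangent to the affine space

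$$\Lambda=\big\{(1/\alpha+\rho)\mathbf 1+d/2+\mathcal L\phi^0+Jz:\ \rho\in\mathbb R,\ z\in\mathbb R^m\big\},$$

on which (9) becomes

$$\dot\rho=-\tilde\omega+\frac\mu N\mathbf 1^\top G,\qquad \dot z=\mu G.\tag{21}$$

By (15), the pair $(\tilde\omega,\phi)$ is determined by

$$\tilde\omega+\big(\mathcal L(\phi-\phi^0)\big)_i+\sum_{p\in\mathcal N_i}r(\phi_p-\phi_i,\lambda_i)=\rho+(Jz)_i,\qquad \lambda_i=\frac{d_i\alpha}{1+\alpha\tilde\omega}.$$

The remainder $r$ extends to a real-analytic function of $(\{v\},\lambda)\in\mathbb R^2$ that vanishes at $\lambda=0$. At $\alpha=0$, the equations are therefore linear and nonsingular, with solution $\tilde\omega=\rho$ and $\phi=\phi^0+\varphi(z)$. By the implicit function theorem, $(\tilde\omega,\phi)$ is smooth in $(\rho,z,\alpha)$ for $|\rho|\le1$, $\|z\|\le2r_0$ and small $|\alpha|$. For $\alpha>0$, it agrees with the inverse in Proposition 2.

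Furthermore, $P_j(u)-1/\alpha=\tilde\omega+Y_j(u)+\sum_{p\in\mathcal N_j}r(u+\phi_p,\lambda_j)$. Splitting the integral at the distinct jump points shows that $G$ is smooth in $(\rho,z,\alpha)$. By (20), $G(0,z,0)=r_0V(z/r_0)$.

We use Fenichel's theorem in the following form [19; 20, Theorems 1 and 2]. Consider a smooth system $\dot\rho=A(\rho,\chi,\mu)$, $\dot\chi=\mu B(\rho,\chi,\mu)$ with scalar $\rho$. Suppose that, at $\mu=0$, we have $A=0$ and $\partial_\rho A<0$ on a smooth graph over a compact convex domain with smooth boundary. Then, for small $\mu$, there is a locally invariant graph $\rho=\varrho(\chi,\mu)$. It is jointly $C^2$ and equals the given graph at $\mu=0$.

Apply this to (21), with $\chi=(z,\alpha)$, $\dot\alpha=0$ and the graph $\tilde\omega=0$. We obtain $\varrho(z,\alpha,\mu)$ with $\varrho(z,0,0)=0$. Let $\mathcal M$ be its graph over $\|z\|\le r_0$, and let $y=z/r_0$. Then

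$$\widetilde V(y)=r_0^{-1}G\big(\varrho(r_0y,\alpha,\mu),r_0y,\alpha\big)\longrightarrow V(y)$$

in $C^1(\mathbb B)$ as $(\alpha,\mu)\to0$. In particular, $\widetilde V$ points inward for small $\alpha$ and $\mu$. This proves (i).

On $\mathcal M$ we have $\dot\rho=\mu(\nabla_z\varrho)^\top G$. With $\kappa=\mu r_0/N$, equation (21) gives

$$s-1=\alpha\tilde\omega=\kappa\alpha\,(\mathbf 1-N\nabla_z\varrho)^\top\widetilde V(y).$$

Since $\nabla_z\varrho\to0$ as $(\alpha,\mu)\to0$, this proves (ii).

*Step 3: finite gain.* Let $e=\rho-\varrho(z,\alpha,\mu)$. Along (21), $\dot e$ vanishes at $e=0$, and $\partial_\rho\dot e\le-1/2$ for small $\alpha$ and $\mu$. So $|e|$ decays at a rate of at least $1/2$. Fix $\mu$ and $\alpha_0$ small enough for all the above and for $\mathcal M$ to lie in the positive orthant.

For small $\eta$, the field points strictly into $U=\{\|z\|\le r_0,\ |e|\le\eta\}\subset\Lambda$. Choose $I$ with $\omega(U)$ in its interior. While $c$ remains in a small fixed neighborhood of $U$, Lemma 3 applies. By (3), $\mathcal L\theta$ is then bounded, and so are the differences $\theta_i-\theta_p$.

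For every agent other than a hub, (4) gives the exact identity

$$\frac d{dt}\Big(c_i+\frac{\theta_i}k\Big)=\frac1\alpha .$$

Thus the differences $c_i-c_p$ between such agents stay within $C/k$ of their initial values, uniformly in time. These differences define $\Lambda$. Hence $\|c-\pi c\|\le C/k$, where $\pi$ is the orthogonal projection onto $\Lambda$.

Suppose that $\pi c(j)\in U$ at an integer time $j$. By (10) and Grönwall's inequality, $c$ stays on $[j,j+1]$ within $C/k$ of the solution of (9) that starts at $\pi c(j)$. That solution stays in $U$ and ends in a fixed compact subset of its relative interior. For large $k$, it follows that $\pi c(j+1)\in U$ and

$$|e(\pi c(j+1))|\le\exp(-1/2)\,|e(\pi c(j))|+C/k .$$

By induction, $c(j)$ is within $C/k$ of $\mathcal M$ for all $j\ge0$. Grönwall's inequality on $[j,j+T+1]$ now gives (iii). ∎

**Remark 9.** Hyperbolic sets persist under $C^1$-small perturbations. Choosing $V$ with a horseshoe therefore makes (9) chaotic. A quadratic field in $\mathbb R^3$ requires the graph $\mathcal G_{3,2}$, which has 21 agents, 18 of them exactly $\dot x=1-x$. On the other hand, (18) makes both (1) and the diffusive network $\dot x=f(x)-k\mathcal Lx$ contractive for every $k\ge0$. There is no conflict with [1], because the motion takes place inside its error band of width $O(\alpha)$. Note also that $\mathcal M$ is locally attracting within $\Lambda$ but not in all of $\Omega$.

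## 4 An illustrative example

The median solver simulated in [1] is a directed ring with $f_i(x)=\operatorname{sgn}(b_i-x)$. It is not covered by the theorem of [1], but it satisfies Assumptions 1 and 2. Since $d_i=1$, each waveform is a translate of

$$\gamma(\omega)\,e^{(1/2-\{u\})/\omega},\qquad \gamma(\omega):=\frac{\alpha}{2\sinh(1/(2\omega))}.$$

Computing the fraction of a period spent below $b_i$ turns (9) into

$$\alpha\dot{\hat c}_i=\operatorname{sat}\Big(2\omega\ln\frac{b_i}{\gamma(\omega)}\Big)\tag{22}$$

for $b_i>0$, where $\operatorname{sat}$ clips to $[-1,1]$. The mean of $\hat c$ is stationary exactly when $\ln\gamma$ solves Huber's estimating equation [21] for the data $\ln b_i$, with threshold $\alpha/(2s)$. The spikes thus replace the equation for the median by that of a Huber estimate on a logarithmic scale.

Take the values $b=(2,2,11,1,2)$ and $\alpha=1$ from [1], so that $s=\omega$. The function $\gamma$ is increasing and equals $2$ at

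$$s^*=\frac1{2\operatorname{arsinh}(1/4)}\approx2.0205 .$$

For $s<s^*$, we have $F_1=F_2=F_5>0$, and $F_3+F_4\ge0$ because $\gamma^2<11$. For $s>s^*$, we have $F_1=F_2=F_5<0$ and $F_4=-1$. Hence $\dot q$ has the sign of $s^*-s$, where $q=\frac15\mathbf 1^\top\hat c-\frac12$.

By (7), $|q-s|\le1/2$. Every solution with $q(0)>1/2$ therefore exists for all time, with $s$ in a compact subset of $(0,\infty)$. If $|q-s|\le\eta$ eventually, the sign of $\dot q$ gives $\limsup|s-s^*|\le2\eta$. We start with $\eta=1/2$ and use the bound $|q-s|\le1/(12s)$ from (16) twice. This gives $\eta=1/12$ and then $\eta=0.0451$, so

$$1.93\le\liminf_{t\to\infty}s(t)\le\limsup_{t\to\infty}s(t)\le2.12 .$$

The collective value thus ends within $0.12$ of the median, although each spike displaces a state by $1$. It does not converge, however. The components $F_3$ and $F_4$ never vanish together, so Proposition 6 applies.

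These statements concern the limit (22), which the network follows on finite horizons by Theorem 4. We have not estimated $k^\star$, so they do not certify the particular gain $k=10$ used in [1].

## 5 Conclusion

For scalar agents with positive states and self-sustained firing, the strong-coupling limit at a fixed spike amplitude is the $N$-dimensional system (9). The relative firing phases survive in it as slow variables. They keep heterogeneous affine agents from settling. On suitable graphs, they also let contractive agents approximate any inward-pointing vector field on a ball.

Two cases remain open. One is passage through the silent region $c\notin\Omega$, which includes sign changes of the states. The other is that of vector-valued agents, whose components fire at different rates and may resonate.
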